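# Relay: an Algorithm with a Constant-Factor Guarantee on the Time Horizon of the Symmetric Static Relocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car- or bikesharing system is rebalanced by drivers who start from given depots, move at most $L$ cars at a time, and have to finish within a time horizon $T$. We consider symmetric travel times and measure a system state by a sum of convex station penalties. We give a deterministic algorithm, polynomial in the input size and the number of parking places, that reaches a state at least as good as every state reachable by time $T$. Its schedule uses the given drivers, respects all capacities, and ends by time $\kappa T$, where $\kappa$ is an absolute constant. This holds with preemption, where cars may be handed over, stored and borrowed. It also holds without preemption, where the pickup and drop stations are prescribed. In particular, the least time needed to reach a destination state can be approximated within a constant factor, for any number of depots and any common convoy capacity $L$.

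## 1 Introduction

One-way trips drain some stations of a car- or bikesharing system and fill others. The operator therefore sends out drivers at night, each of whom can move up to $L$ cars in a convoy, or $L$ bikes on a truck. Planning their tours is the *Static Relocation Problem*. Since the system reopens in the morning, all tours have to fit into a time horizon $T$.

Bsaybes, Krumke, Quilliot, Wagler and Wegener [4] study this problem with several depots. They give factors $L+1$ and $2(L+1)$ for the total tour length, assuming that $T$ is large enough. They close by asking for feasibility conditions, for lower bounds on the horizon, and for the least number of drivers that a given horizon requires. The horizon is also central in two standard models of bikesharing. Raviv, Tzur and Forma [14] measure the state reached within a time budget by convex station penalties. Schuijbroek, Hampshire and van Hoeve [15] minimize the time needed to bring every station into a target interval. Both rely on integer programming and heuristics.

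Constant factors are known for neighbouring problems. One driver and a fixed destination state give the $k$-delivery TSP [1, 5, 6], for which He and Zhang [9] obtain the factor $3.25$. Min-max covering problems, in which no goods pass between customers, are treated in [7, 16]. The closest result with several depots and a time objective is due to Gørtz, Nagarajan and Ravi [8]. It is an $O(\log^3 n)$-approximation for preemptive dial-a-ride on $n$ points, where each object has its own destination and storage is unlimited. We know of no published constant factor for the horizon of the relocation problem with several depots. Splitting one short tour does not give one: that tour may carry a car much farther than $T$, or do most of its work where there are few drivers.

In this paper, we show that for symmetric travel times a constant multiple of the horizon suffices to match the optimal penalty, with no loss in the penalty itself. Section 2 states the model and the theorem. Section 3 gives a linear relaxation without a time index.

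In Section 4, we present the algorithm Relay, which rests on two ideas. Firstly, the fractional solution can be concentrated on stations that the drivers can visit, without losing any of its value. Secondly, a maximum-weight *partial* matching of convoy loads, with weights $T-d$, is cheap in every region at once. What it leaves undone takes a constant number of trips per driver. The precedences between tours can then be resolved in a constant number of rounds.

In Section 5, we derive the approximation factors. They answer the three questions of [4] in the symmetric case, up to a constant factor in the horizon. Section 6 lists what remains open.

## 2 Problem description and model

We are given a finite metric space $(V,d)$ of stations, capacities $\mathrm{cap}(v)$, a start state $z^0$, and $k$ drivers. Driver $j$ has a depot $r_j\in V$. Depots may coincide and may have capacity $0$.

A *tour* starts at the driver's depot at time $0$. It consists of moves at unit speed, waiting periods, and instantaneous pickups and drops. The convoy starts and ends empty and never holds more than $L$ cars. A *schedule* consists of one tour per driver and an order of the simultaneous actions, such that each station $v$ always holds between $0$ and $\mathrm{cap}(v)$ cars. It has *horizon* $T$ if all tours end by time $T$, and *backhaul* if every driver returns to his own depot.

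The *preemptive* variant has no further restriction. In the *non-preemptive* variant, the input labels each station as overfull, underfull or balanced. Pickups are then allowed only at overfull stations, and drops only at underfull ones.

**Problem 1 (Static Relocation with convex penalties).** Given $T>0$ and convex functions $F_v:\{0,\dots,\mathrm{cap}(v)\}\to\mathbb Q$, find a schedule with horizon $T$ whose final state $z$ minimizes $F(z)=\sum_vF_v(z_v)$.

We call $F(z^0)-F(z)$ the *gain* of the schedule. A destination state $z^T$, as in [4], corresponds to $F_v(x)=|x-z^T_v|$, with labels given by the sign of $z^0_v-z^T_v$. For target intervals, $F_v$ is the distance to the interval.

**Example 1.** Place stations $0,\dots,n$ of capacity $1$ on a line with unit spacing. Each of $0,\dots,n-1$ has a car and a driver, and the cars are wanted at $1,\dots,n$. With preemption, every driver moves his car one step and is back at time $2$. Without preemption, one car has to travel the distance $n$. So the optimal horizons of the two variants are not within a constant factor of each other.

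**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds in each of the two variants, for a symmetric metric and a common convoy capacity. The algorithm Relay computes a schedule with backhaul and horizon $\kappa T$ whose gain is at least that of every schedule with horizon $T$, with or without backhaul. It is deterministic and polynomial in the input size and $\sum_v\mathrm{cap}(v)$.*

Some excess over $T$ is unavoidable. One driver who delivers a car from the depot to every station solves a metric TSP. Hence $\kappa$ cannot be arbitrarily close to $1$ unless $\mathcal P=\mathcal{NP}$ [12].

## 3 A linear relaxation

In Sections 3 and 4, distances are scaled so that $T=1$. Every $O(1)$ denotes an absolute constant, and "compute" means in polynomial time.

### 3.1 Light measures and covers

A measure $\mu:V\to\mathbb R_{\ge0}$ is *$(\rho,\beta)$-light* if $\mu=\sum_j\mu_j$, where $\mu_j\ge0$ has total mass at most $\beta$ and is supported within distance $\rho$ of $r_j$. It is *light* if $\rho,\beta=O(1)$. Thus a light measure is a workload that nearby drivers can share.

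A measure stays light if we decrease it, multiply it by $O(1)$, add a light measure, or move its mass by a distance $O(1)$. If a light measure is integral, then integral $\mu_j$ can be computed by a network flow, after rounding up $\beta$. We call this *distributing* its units.

A *cover* consists of closed walks $C_1,\dots,C_k$ of length $O(1)$ with $r_j\in C_j$. Each station on the cover is assigned to one $C_j$ containing it. A constant number of covers can be concatenated into one.

To *cut* weighted objects along a walk into parts of weight $\omega$, we order them by the first visit of their stations. We then form consecutive parts of weight exactly $\omega$ and one *remainder* of smaller weight, splitting objects where necessary. The *width* $w(\cdot)$ of a part is the length of the walk between its first and last station. The widths sum to at most the length of the walk.

**Lemma 1.** *Suppose we are given a cover and closed walks of length $O(1)$, called detours, that start on it. If the lengths of the detours, placed at their starts, form a light measure, then we can compute a cover in which each detour is a contiguous part of some walk.*

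*Proof.* Divide the detours starting on $C_j$ into batches of total length between $1$ and $O(1)$, and a rest of total length below $1$. Driver $j$ takes the rest. One unit at $r_j$ for each batch gives a light measure, so the batches can be distributed. A driver serves a batch by going to $C_j$, following it once with the detours inserted, and returning. ∎

### 3.2 Slots, chains and plans

Station $v$ has $z^0_v$ *occupied slots* and $\mathrm{cap}(v)-z^0_v$ *free slots*. These names always refer to the start state. The $i$-th occupied slot and the $i$-th free slot have the *prizes*
$$F_v(z^0_v-i+1)-F_v(z^0_v-i)\qquad\text{and}\qquad F_v(z^0_v+i-1)-F_v(z^0_v+i),$$
respectively. We write $g(s)$ for the prize of slot $s$. Every set $A$ of $a$ occupied and $b$ free slots of $v$ satisfies
$$g(A)\le F_v(z^0_v)-F_v(z^0_v-a+b).\tag{1}$$
Indeed, by convexity both prize sequences are nonincreasing, and $F_v(z^0_v-a)+F_v(z^0_v+b)\ge F_v(z^0_v)+F_v(z^0_v-a+b)$. Equality holds in (1) if $A$ is an initial segment of one of the two sequences.

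A *chain* is a sequence $(p_0,\dots,p_m,q)$ of occupied slots $p_i$ and a free slot $q$. It stands for moving the car of each $p_i$ to the next slot. We call $p_0$ its *first end*, $q$ its *last end*, and $p_1,\dots,p_m$ its *relays*. Its prize is $g(p_0)+g(q)$. Consecutive slots $(s,s')$ form a *hop*, whose *price* is $d(s,s')$, plus $1$ if $s'$ is a relay. In the non-preemptive variant, relays are forbidden, and we keep only the occupied slots of overfull stations and the free slots of underfull stations.

Consider chains with nonnegative rational weights. Their prize is the weighted sum of the chain prizes. The *use* of a slot is the total weight of its occurrences. The *work* is the measure that puts $\text{weight}\cdot\text{price}/L$ at the start of every hop. The chains form a *plan* if all uses are at most $1$, all hops have length $O(1)$, and the work is light.

### 3.3 The linear program

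Let $V_j$ be the set of stations within distance $1$ of $r_j$. The program has the following nonnegative variables:

- a weight for each allowed hop of length at most $3$;
- for each driver, a circulation $x^j$ on the complete digraph on $V_j$;
- values $y^j_v$, which are $0$ for $v\notin V_j$.

Let $\mathrm{in}(s)$ and $\mathrm{out}(s)$ be the weights entering and leaving slot $s$. Put $\mathrm{use}(p)=\mathrm{out}(p)$ for occupied slots and $\mathrm{use}(q)=\mathrm{in}(q)$ for free slots.
$$
\begin{aligned}
\max\ &\textstyle\sum_p g(p)(\mathrm{out}(p)-\mathrm{in}(p))+\sum_q g(q)\,\mathrm{in}(q)\\
&\mathrm{in}(p)\le\mathrm{out}(p)&&\text{for all occupied }p,\\
&\textstyle\mathrm{use}(s)\le1,\quad \mathrm{use}(s)\le\sum_jy^j_v&&\text{for all }v\text{ and all slots }s\text{ of }v,\\
&\textstyle\sum_e d(e)x^j_e\le2&&\text{for all }j,\\
&x^j(\text{arcs entering }X)\ge y^j_v&&\text{for all }j\text{ and }v\in X\subseteq V_j\setminus\{r_j\},\\
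&\text{the work is }(5,2)\text{-light.}
\end{aligned}
$$
The last condition is linear in additional variables $\mu_j(v)$, and the cut constraints are separated by minimum cuts. So the program can be solved in polynomial time. We denote its value by $\mathrm{LP}(T)$. A path decomposition, with cycles discarded, turns an optimal solution into a plan of prize $\mathrm{LP}(T)$.

**Lemma 2.** *Every schedule with horizon $T$ has gain at most $\mathrm{LP}(T)$.*

*Proof.* Follow the individual cars. Suppose that $a$ cars starting at $v$ end elsewhere, and $b$ cars from elsewhere end at $v$. Identify the former with the first $a$ occupied slots of $v$. Let the latter end in the last $\min\{a,b\}$ of these $a$ slots and in the first $\max\{b-a,0\}$ free slots.

Every car that changes its station is now a hop of length at most $1$. At most one hop enters and at most one leaves each slot. After discarding cycles, we obtain chains whose prize equals the gain, by the equality case of (1). Without preemption, $\min\{a,b\}=0$ and there are no relays.

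Replace each chain of total length below $1$ by a single hop. Divide every other chain into runs of total length in $[1,3)$, and replace each run by a single hop. The price of a new hop is at most twice the length of the hops it replaces. It is therefore at most twice the distance over which their cars are carried, and we charge it proportionally to the drivers who carry them. Their depots lie within $3+1+1$ of the start of the new hop. Each driver carries cars over a total distance of at most $L$, so the work is $(5,2)$-light.

Finally, let $x^j$ be the tour of driver $j$, closed by a return to $r_j$, and let $y^j$ indicate its stations. ∎

We use the following theorem of Bang-Jensen, Frank and Jackson [2], in the polynomial-time weighted form of Post and Swamy [13].

> Given a nonnegative rational circulation $x$ and a root $r$, one can compute a convex combination of out-arborescences rooted at $r$, not necessarily spanning, with two properties. Each arc $e$ is used with weight at most $x_e$. Each $v\ne r$ is contained with weight at least $\min\{1,\lambda_v\}$, where $\lambda_v$ is the minimum $x$-value of an $r$–$v$ cut.

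**Lemma 3.** *From a solution of the program, we can compute closed walks $W$ with weights $\xi_W>0$, each belonging to one driver, such that:*

1. *the walks of driver $j$ contain $r_j$, stay in $V_j$, have length at most $3$, and have total weight at most $5$;*
2. *every slot of $v$ has use at most $\chi(v):=\sum_{W\ni v}\xi_W$.*

*Proof.* Apply the theorem to $x^j$ and $r_j$. Doubling an arborescence of length $\ell$ gives a walk whose stations can be divided greedily into at most $2\ell+1$ paths of length at most $1$. Join both ends of each path to $r_j$, and give it the weight of the arborescence. The average of $\ell$ is at most $2$, which proves the first statement. The second follows from $\chi(v)\ge\sum_j\min\{1,y^j_v\}\ge\min\{1,\sum_jy^j_v\}$. ∎

## 4 The algorithm Relay

Relay solves the linear program and then performs three steps. It selects the stations to be visited, computes an integral flow of cars between them, and builds the tours.

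### 4.1 First step: Select the stations

We maintain a growing set of *selected* stations. Initially, these are the stations with $\chi(v)\ge1/8$. The others are *thin*, and keep this name if they are selected later. The next lemma is a fractional version of the tree cover argument of Even et al. [7].

**Lemma 4.** *We can compute a cover containing all initially selected stations.*

*Proof.* Add a root $r$ with edge lengths $d(r,v)=\min_jd(r_j,v)$. For a set $X$ of initially selected stations, let $\mathrm{mst}(X)$ be the length of a minimum spanning tree on $X\cup\{r\}$. Let $n_t(X)$ count the components not containing $r$ in the graph on $X\cup\{r\}$ with all edges of length at most $t$. Then $\mathrm{mst}(X)=\int_0^\infty n_t(X)\,dt$.

Each of these components meets walks of total weight at least $1/8$, and a walk $W$ meets at most $n_t(X\cap W)$ of them. Since $\mathrm{mst}(X\cap W)\le3$, integration gives
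$$\mathrm{mst}(X)\le8\sum_W\xi_W\,\mathrm{mst}(X\cap W)\le120\,|\{j:V_j\cap X\ne\emptyset\}|.$$

Take a minimum spanning tree on $r$ and all initially selected stations. Let $\mu(v)$ be the length of the edge from $v$ towards $r$. The edges belonging to $X$ can be exchanged for any spanning tree on $X\cup\{r\}$, so $\mu(X)\le\mathrm{mst}(X)$. Hence $\mu(v)\le1$, and $\mu$ is $(1,120)$-light by the max-flow min-cut theorem.

The tree corresponds to a forest rooted at depots. Double it. Divide each resulting closed walk into stretches of length in $[1,2)$ and a final shorter stretch, which a driver of its depot takes. One unit for each other stretch gives a light measure, so these stretches can be distributed. ∎

The following lemma moves weight onto few stations while preserving two linear quantities exactly.

**Lemma 5.** *Let $m=\sum_i\xi_im_i$, where $\xi_i\ge0$, $\sum_i\xi_i\le5$, and the $m_i$ are vectors with entries in $[0,1]$, indexed by slots or by stations. Let $\alpha,\beta$ be linear functionals. We can select the stations in the supports of at most $80$ of the $m_i$, and compute $m'\ge0$ supported on selected stations, such that $\alpha(m')=\alpha(m)$ and $\beta(m')=\beta(m)$. Moreover, $m'\le m+1/8$ at newly selected stations, and $m'\le m$ elsewhere.*

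*Proof.* Start with $m'=0$ and repeat the following $40$ times. Let $^\circ$ denote restriction to the currently unselected stations. Minimize $\sum_i\xi'_i$ over $\xi'\ge0$, subject to the two equations that $\alpha$ and $\beta$ take the same values on $\sum_i\xi'_im_i^\circ$ as on $m^\circ$. Since $\xi$ is feasible, a basic optimal solution has at most two positive entries, with sum at most $5$. Add
$$\tfrac1{40}\Big(m-m^\circ+\sum_i\xi'_im_i^\circ\Big)$$
to $m'$, and select the supports of the $m_i$ with $\xi'_i>0$.

Each repetition adds $1/40$ of $\alpha(m)$ and of $\beta(m)$. The last sum contributes to an entry only in the repetition that selects its station, and then at most $5/40$. ∎

**Lemma 6.** *We can compute a cover and a plan of prize at least $\mathrm{LP}(T)$ that uses only slots on this cover.*

*Proof.* We modify the optimal plan in three stages. A chain is split into copies when parts of its weight are treated differently. Viewing its weight as an interval and taking common refinements keeps the number of copies polynomial.

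**(a) Pieces and loose occurrences.** A slot occurs in a chain in one of three roles: first end, last end or relay. Split each occurrence at a thin station $v$ among the walks $W\ni v$, in proportion to $\xi_W$. By Lemma 3, a slot receives weight at most $\xi_W$ on $W$.

For each $W$ and each of the two end roles, cut the occurrences along $W$ into *pieces* of weight $L\xi_W$ and a remainder. The *profile* $\sigma_S$ of a piece $S$ is its weight vector on the slots, divided by $\xi_W$. Its entries lie in $[0,1]$ and sum to $L$. Distances to a piece are measured to its nearest station.

Call the occurrences in remainders and the relays at thin stations *loose*. Their weights, divided by $L$, form a light measure: remainders contribute at most $10$ per driver, and every relay is counted in the price of a hop.

For each driver and each role, apply Lemma 5 to the walks $W$ of that driver. Here $m_W$ is the loose weight of that role on $W$ divided by $\xi_W$, and the functionals are total weight and total prize. Move these loose occurrences so that they are distributed as $m'$. Each moves by at most $2$, so the work stays light. The prize is unchanged.

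Call the ends in pieces *open*. All other occurrences are now at selected stations. Spread each open end over its piece $S$ in proportion to $\sigma_S$. This is done for the whole weight of $S$, so uses and prize are unchanged. From now on, an open end is described by its weight and its piece. The masses $\text{weight}\cdot w(S)/L$ of the open ends form a light measure, because the pieces on $W$ contribute at most $6\xi_W$.

**(b) Pivots.** Call a chain *floating* if it is a single hop between two open ends, with pieces $S$ and $S'$. Its *base* is a station of $S$ or $S'$ with the largest value of $\chi$. For a base $v$, let $\pi_v$ be the weighted prize of the floating chains based at $v$. Let $\nu_v$ be the sum of
$$\text{weight}\cdot\big(d(S,S')+w(S)+w(S')\big)/L$$
over these chains. By (a), $\nu$ is light.

For each driver, apply Lemma 5 to his walks, with $m_W$ the indicator vector of the bases on $W$ and
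$$\alpha(m)=\sum_v\frac{m_v\pi_v}{\chi(v)},\qquad\beta(m)=\sum_v\frac{m_v\nu_v}{\chi(v)}.$$
Summed over the drivers, the input vectors have the value $\chi(v)$ at each base $v$. The output vectors sum to some $\chi'(v)\le\chi(v)+1/8$. Multiply the weights of the floating chains based at $v$ by $\chi'(v)/\chi(v)$. This has three consequences.

- The prize is unchanged, since $\alpha$ is preserved.
- The measure $\nu$ stays light. Since $\beta$ is preserved, each driver's share of it is only moved within his set $V_j$.
- The use of a slot at a station $u$ grows by at most $1/8$. Floating chains contributed at most $\chi(u)$ to this use, and each of their bases $v$ has $\chi(v)\ge\chi(u)$.

Every remaining base is selected. Give each open end a selected station $u$ as its *pivot*: the base if the chain is floating, and otherwise the station of the neighbouring slot in the chain. If $S$ is the piece of the end, then $d(u,S)+w(S)=O(1)$, and
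$$\text{the masses }\ \text{weight}\cdot\big(d(u,S)+w(S)\big)/L\ \text{ at the pivots form a light measure.}\tag{2}$$

**(c) Closing the open ends.** Stages (a) and (b) select stations on $O(1)$ walks per driver. With Lemma 4, we obtain a cover $C_1,\dots,C_k$ of all stations selected so far. We process each driver $j$ and each of the two end roles in turn.

Take the open ends of this role whose pivots are assigned to $C_j$, and place them at their pivots. Cut them along $C_j$ into *full groups* of weight $L$. The remainder is one more group. Let end $i$ of a group $G$ have weight $L\lambda_i>0$, pivot $u_i$, piece $S_i$ and profile $\sigma_i$. Put
$$c_i=w(G)+d(u_i,S_i)+w(S_i),\qquad t_G=\sum_{i\in G}\lambda_ic_i,\qquad\tau=\sum_Gt_G.$$
Then $c_i=O(1)$. Every slot of $S_i$ is within $c_i$ of every pivot of $G$, and a detour from $u_i$ of length at most $2c_i$ visits all of $S_i$. By (2), the values $\tau$, placed at the depots $r_j$, form a light measure.

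Group $G$ occupies the vector $\sum_{i\in G}\lambda_i\sigma_i$. We replace it by a vector of equal total weight on selected stations. As in filtering [11], call $i$ *expensive* if $G$ is full and $c_i>4t_G$, and *cheap* otherwise. The expensive ends of a group have total weight at most $L/4$. They may nevertheless hold most of its prize, so we cannot simply discard them.

For a full group, let $\theta_G$ be the prize per unit of weight of its cheap ends. Define the *bonus* of an expensive end by
$$b_i=\sum_{s\text{ at an unselected station}}\sigma_i(s)\max\{g(s)-\theta_G,0\}.$$
Bonuses can only decrease as stations are selected.

We now choose expensive ends greedily, at most one per group. Among the groups without a chosen end, choose an end with positive bonus and largest ratio $b_i/c_i$. Record its current bonus $b_i^*$, and the restriction $\sigma_i^*$ of $\sigma_i$ to the slots contributing to it. Then select the stations of $S_i$. Stop when no candidate is left or the chosen $c_i$ sum to at least $4\tau$. Let $b^*$ be the sum of the recorded bonuses.

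*Claim.* When the greedy choice stops, $\sum_{i\text{ expensive}}\lambda_ib_i\le b^*/2$.

If $G$ has a chosen end $h$, all its expensive ends satisfy $b_i/c_i\le b_h^*/c_h$. They therefore contribute at most $t_Gb_h^*/c_h\le b_h^*/4$. If some other group still has a positive bonus, then $\tau>0$ and the chosen $c_i$ sum to at least $4\tau$. Every ratio in these other groups is at most the smallest chosen ratio, hence at most $b^*/(4\tau)$. Together they contribute at most $b^*/4$. This proves the claim.

For each full group, keep the part of the expensive ends that lies on selected stations, and delete their other part. Add $\sigma_h^*/2$ if the group has a chosen end $h$. These two parts weigh at most $L/4+L/2$. Scale the cheap ends so that the total weight is $L$ again. The scaling factor lies in $[0,4/3]$.

Before and after this change, the prize of $G$ is $L\theta_G$ plus the weighted sum of $g-\theta_G$ outside the cheap part. So the total prize of the groups changes by at least $b^*/2-\sum_{i\text{ expensive}}\lambda_ib_i\ge0$.

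Next, apply Lemma 5 to the cheap part of every group, with the vectors $\sigma_i$ and with total weight and total prize as functionals. Distribute the ends of the group over its resulting vector in any way.

It remains to check the cover, the work and the uses.

*Cover.* A full group selects at most $80$ cheap pieces, each with $c_i\le4t_G$. The last group selects at most $80$ pieces with $c_i=O(1)$. The chosen expensive ends have $\sum c_h\le4\tau+O(1)$. The detours to all these pieces thus have total length $O(\tau+1)$, and Lemma 1 gives a cover of all selected stations.

*Work.* In a full group, the weighted distances from the pivots to the new ends, divided by $L$, sum to at most $t_G+4t_G+c_h$. The last term is present only if an end $h$ was chosen. In the last group they sum to $O(1)$. A changed hop is no longer than the route through its pivot. Hence hops have length $O(1)$ and the work is light.

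*Uses.* Only uses at thin stations have changed. Such a use starts below $1/8$ and grows by at most $1/8$ in each of (a) and (b). In (c), each part of it is multiplied by at most $4/3$, and at most $1/2$ is added, because a station is newly selected only once. The final use is at most $\frac43\cdot\frac38+\frac12=1$. ∎

### 4.2 Second step: Match convoy loads

Fix the cover and the plan of Lemma 6. Along each $C_j$, cut the first ends at its assigned stations into *blocks* of weight $L$ and a remainder. Do the same for the last ends. The *anchor* $a_B$ of a block $B$ is its first station.

Matching such blocks is the classical method for one driver [1, 5]. Here we compute a maximum-weight matching $N$, not necessarily perfect, between first-end blocks $B$ and last-end blocks $B'$. The weight of a pair is $1-d(a_B,a_{B'})$, and only pairs of positive weight are used.

For an integer constant $\gamma$, we build a network with a source, a sink and the following nodes.

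- Each slot on the cover is a node of capacity $1$. An occupied slot $p$ has an arc from the source with profit $g(p)$. A free slot $q$ has an arc to the sink with profit $g(q)$.
- Each pair $(B,B')\in N$ is a node of capacity $L$, with arcs from the slots of $B$ and to the slots of $B'$.
- Each driver $j$ is a node of capacity $\gamma L$. It has arcs from all occupied slots, and to all slots, of the network within distance $\gamma$ of $r_j$. Without preemption, its outgoing arcs lead to free slots only.

**Lemma 7.** *The distances $d(a_B,a_{B'})$ of the pairs in $N$, placed at $a_B$, form a light measure. For a sufficiently large absolute constant $\gamma$, the network has a flow whose profit is the prize of the plan.*

*Proof.* For the analysis, split the plan into chains of a common weight $1/D$, so that each end lies in one block or one remainder. Every block then has $DL$ ends. Move each end in a block to its anchor. The *charge* of a hop is its new length, plus $1$ if it contains an end lying in a remainder.

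Charges are $O(1)$, and the charges divided by $DL$ form a light measure. Indeed, beyond the work of the plan, a block $B$ contributes at most $w(B)$ and a remainder at most $1$.

For each $(B,B')\in N$, pair off the ends of $B$ and $B'$ by $DL$ *links* of length $d(a_B,a_{B'})$. Give any pair of a first and a last end the value $1$ minus the distance of their anchors if both lie in blocks, and the value $0$ otherwise. A matching of ends, divided by $DL$, induces a fractional matching of blocks. The bipartite matching polytope is integral, so the links form a matching of maximum value. Note that the two ends of a chain have value at least $1$ minus the total charge of that chain.

Each end lies on exactly one chain and at most one link. Chains and links therefore form alternating cycles, and alternating paths that begin and end with a chain. Exchanging links for the end pairs of chains cannot increase the value. This gives:

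1. On a cycle, the length of the links is at most the charge of the chains.
2. On a path, the charge is at least $1$, since there is one more chain than links.
3. The total length of any consecutive links is at most $1$ plus the charge of the chains between them, since there is one chain fewer than links.

We divide the components into *segments*. A cycle of charge below $1$ is one segment. In every other component, list the hops in the direction of the chains, and divide them into consecutive runs of charge between $1$ and $O(1)$. Attach each link to the run containing the hop before it.

By 1 and 3, the links of a segment have total length at most twice its charge. Thus every segment has diameter $O(1)$, and the link lengths divided by $DL$ form a light measure. This is the first statement.

For the second, send $1/D$ from the source to the slot of each first end, and from the slot of each last end to the sink. The profit is the prize of the plan. On a cycle, connect the ends by the links, using the corresponding nodes of $N$. On a path, do the same for every link that is not the last element of its segment. In addition, for each segment of a path, send $1/D$ from the slot where its first hop starts to the slot where its last hop ends.

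Consecutive segments meet either at a relay or at an unused link. So flow is conserved, and no slot carries more than its use. By 2, every segment of a path has charge at least $1$. A mass $1/(DL)$ for each such segment therefore gives a light measure. Hence their flow can be shared among the driver nodes if $\gamma$ is large enough. ∎

All capacities are integral. So we can compute an integral flow of profit at least $\mathrm{LP}(T)$.

### 4.3 Third step: Build the tours

**Lemma 8.** *From an integral flow in the network, we can compute a schedule with backhaul and horizon $O(1)$ whose gain is at least the profit of the flow.*

*Proof.* We only pick up from a slot that currently holds a car, and only drop into a slot that is currently empty. The station capacities are then respected. The schedule has two consecutive phases.

**Phase 1** carries out the flow through the nodes of $N$. For $(B,B')\in N$, start empty at $a_B$, collect the at most $L$ cars along $B$, deliver them along $B'$, and return. This detour has length at most $2(w(B)+w(B')+d(a_B,a_{B'}))$. By Lemma 7 these lengths form a light measure, and Lemma 1 gives the tours. Distinct detours act on distinct slots.

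**Phase 2** carries out the flow through the driver nodes. Pair the entering and leaving units at each driver node into *requests* $(s,s')$. Requests have length $O(1)$, and a mass $1/L$ for each request gives a light measure. Each slot starts at most one request and ends at most one.

Let $Y_{ii'}$ count the requests from stations assigned to $C_i$ to stations assigned to $C_{i'}$. Cancel cycles in the bipartite support of $Y$ until it is a forest. This preserves integrality and all row and column sums. We can therefore pair the same starts and ends anew according to the new matrix. The support has only shrunk, so $Y_{ii'}>0$ still implies $d(r_i,r_{i'})=O(1)$.

Pack the requests from $C_i$ to $C_{i'}$ into $\lceil Y_{ii'}/L\rceil$ *trips* of at most $L$ requests. Following Lenstra, Shmoys and Tardos [10], root the forest and charge the rounding of each edge to its child vertex. Each driver is charged at most twice, once as a row and once as a column. One unit per trip thus gives a light measure, and we distribute the trips. Each driver $j$ receives at most $\Gamma=O(1)$ trips. He has a closed walk $C'_j$ from $r_j$, of length $O(1)$, that contains both cover walks of each of his trips.

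Route each request through a node for its new driver. Add a further node with arcs to the slots that only start a request, and arcs from those that only end one. This gives an integral circulation $f$ with at most $\Gamma L$ units through each driver.

We split $f$ into $\Gamma$ integral circulations with at most $L$ units through each driver (cf. [3]). For that, represent the driver nodes by arcs. Since $f/\Gamma$ is a circulation, there is an integral circulation between $\lfloor f/\Gamma\rfloor$ and $\lceil f/\Gamma\rceil$. Subtracting it leaves at most $(\Gamma-1)L$ units per driver, and we repeat.

Each of these circulations gives one *round*. Every driver $j$ follows $C'_j$ and empties the slots from which he receives flow. When all drivers have done so, he follows $C'_j$ again and fills the slots to which he sends flow. He carries at most $L$ cars and ends the round empty at his depot.

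A slot that both starts and ends a request does so in the same round, by flow conservation. So a slot to be filled was either free at the start, or emptied in Phase 1, or emptied in the first half of the same round. No slot is emptied twice or filled twice. The schedule is therefore feasible, and its horizon is $O(1)$.

In the end, the vacated slots are exactly those with flow from the source. The newly filled slots are exactly those with flow to the sink. By (1), the gain is at least the profit. Without preemption, all pickups are at overfull stations and all drops at underfull ones. ∎

## 5 Approximation factors

*Proof of Theorem 1.* By Lemmas 6, 7 and 8, Relay computes a schedule with backhaul, horizon $\kappa T$ and gain at least $\mathrm{LP}(T)$. By Lemma 2, no schedule with horizon $T$ has a larger gain. ∎

### 5.1 The time horizon

**Theorem 2.** *In the setting of Theorem 1, let $F_v$ be the distance to a destination value or to a target interval. The condition $\mathrm{LP}(T)\ge F(z^0)$ is necessary for reaching all targets by time $T$, and sufficient for reaching them by time $\kappa T$. The least feasible horizon can be approximated within the factor $2\kappa$.*

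*Proof.* All targets are met exactly when the gain is at least $F(z^0)$. The first statement thus follows from the proof of Theorem 1.

Assume $F(z^0)>0$. Then the least horizon is at least the smallest positive distance. If the targets can be reached at all, one driver reaches them by moving the $n$ cars singly, in time at most $(2n+1)\max d$. Starting from the smallest positive distance, double $T$ until the condition holds, and run Relay. If it still fails beyond the upper bound, the instance is infeasible. ∎

### 5.2 The number of drivers

**Theorem 3.** *Consider the symmetric non-preemptive problem with a destination state, where any number of drivers may be placed at each depot. Suppose that $k^*$ drivers suffice for the horizon $T$. Without knowing $k^*$, we can compute a schedule with at most $k^*$ drivers and horizon $8\kappa T$, in time polynomial in the input size and $\sum_v\mathrm{cap}(v)$.*

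*Proof.* Take a maximal set $X$ of unbalanced stations with pairwise distances above $T$. For each $u\in X$, choose a depot $r_u$ within distance $T$.

In the schedule with $k^*$ drivers, discard those who visit no unbalanced station. Distinct points of $X$ are visited by distinct drivers. For each $u$, move one driver who visits $u$ to $r_u$. Move every other driver to some $r_u$ such that $u$ is within $T$ of a station that he visits. Each driver reaches his old depot within time $3T$. So there are numbers $k_u\ge1$ with $\sum_uk_u\le k^*$ for which $\mathrm{LP}(4T)\ge F(z^0)$.

In this program, add up the variables of the drivers belonging to each $u$. The bounds $2$ on circulation length and work become $2k_u$. Treat the $k_u\ge1$ as real variables, and minimize their sum subject to a prize of at least $F(z^0)$. The minimum is at most $k^*$.

Place $\lfloor k_u\rfloor\ge k_u/2$ drivers at $r_u$ and share the variables equally among them. Each driver exceeds his two bounds by a factor of at most $2$. Since there are no relays, $\mathrm{LP}(8T)\ge F(z^0)$ holds for this fleet, and Theorem 2 applies. ∎

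**Remark 1.** Theorem 1 also holds if loading or unloading one car takes a time $h>0$, with the stock changing halfway through. Replace $v$ by a point of capacity $0$ with $\mathrm{cap}(v)$ unit stations attached at distance $h/2$. The $i$-th has the penalty $F_v(i)-F_v(i-1)$ when occupied, and the first $z^0_v$ start occupied. Using these stations as a stack simulates every schedule with handling times.

Conversely, a driver of Relay acts at most once per slot in Phase 1 and in each half round. His travel on the attached edges therefore pays for the handling. By convexity, the gain does not decrease when the unit stations are merged again.

## 6 Conclusion

For symmetric travel times, one linear program describes what a given fleet can achieve, up to a constant factor in time. This remains true when tours depend on each other through stocks and station capacities. The table summarizes the guarantees.

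| Objective | Variant | Value obtained | Horizon used |
|---|---|---|---|
| convex penalty | both | at most the optimum for $T$ | $\kappa T$ |
| horizon, for a destination state or intervals | both | all targets met | $2\kappa$ times the optimum |
| number of drivers, for a destination state | non-preemptive | at most the optimum for $T$ | $8\kappa T$ |

The constant $\kappa$ given by our proof is large. We have not optimized it or tested the algorithm. We also give no guarantee on the total tour length beyond $k\kappa T$, and it is open whether length and horizon can be approximated simultaneously. Finally, the detours rely on symmetry and the blocks on a common capacity $L$. Quasi metrics and fleets with different convoy capacities need further ideas.
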